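# Volume Expansion and Generalization in Discriminative State-Space Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We strengthen the generalization bound of Kuznetsov and Mohri (2017) for discriminative state-space models. Their bound charges every model for the covering number of the entire unrolled family. Ours charges for one-step covering numbers and for a log-determinant of the model's own Jacobians along the observed path. It holds for every stochastic process, requires no stability, and contains the earlier bound up to the confidence term. For smooth models, the part of the generalization gap that does not vanish is at most $\sqrt{\Lambda/2}$, where $\Lambda$ is an empirical sum of positive Lyapunov exponents, whatever the number of parameters. The constant is optimal. For parametric models with zero training error, we also prove a lower bound for every prescribed sequence of Jacobians. When the state dimension and the Jacobian norms are bounded, it matches the upper bound up to a constant factor and an additive parametric term. The new complexity term can be computed by a Riccati recursion.

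## 1 Introduction

Many forecasting methods summarize the past of a time series in a state that is updated recursively. When the update rule is learned, a small change in the rule can produce a large change in later states. This makes it hard to tell how far the training error of such a model can be trusted.

Kuznetsov and Mohri [2017] studied this question without any assumption on the stochastic process. A *discriminative state-space model* (DSSM) is a pair $f=(h,g)$ of an observation predictor and a state predictor. Their main result (Theorem 2) states that, for losses in $[0,1]$, with probability at least $1-\delta$, every $f$ satisfies

$$\mathcal L_{T+1}(f)\le \widehat{\mathcal L}(f)+\mathrm{disc}(\mathbf s)+2\alpha+\sqrt{\frac{2}{T}\log\frac{\mathbb E[\mathcal N_1(\alpha,\mathcal R,\mathbf z)]}{\delta}}.\tag{1}$$

Here $\mathcal L_{T+1}$ is the conditional risk at the next step, $\widehat{\mathcal L}$ is the training error, and $\mathrm{disc}(\mathbf s)$ measures non-stationarity. The last term involves the expected sequential covering number of the loss class $\mathcal R$ obtained by unrolling all the recursions.

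Chaining, majorizing measures and sharper covering estimates can improve the last term [Rakhlin et al., 2015, Block et al., 2021, Shao and Tao, 2026]. These results still assign one complexity to the whole unrolled class. If the class contains chaotic state predictors, that complexity can stay bounded away from zero, even with a single parameter.

Bounds designed for recurrent models use the recursion more directly. For independent training sequences, they depend on global weight norms [Chen et al., 2020], depend polynomially on observed Jacobian norms [Wei and Ma, 2019], or require noise in the model [Fathollah Pour and Ashtiani, 2023]. For a single trajectory, Eringis et al. [2024] treat stable models; see also Petreczky et al. [2026]. The work closest to ours is that of McGoff and Nobel [2020], who show that a compact family of autonomous dynamical models has vanishing Gaussian mean width if and only if its entropy is zero. That result is asymptotic and concerns the family as a whole.

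We give a finite-sample bound for each model separately. For smooth families with $d$ parameters, it takes the form

$$\mathcal L_{T+1}(f)\le \widehat{\mathcal L}(f)+\mathrm{disc}(\mathbf s)+\sqrt{\frac{V_{2d+1}(f)+O(d\log T)+\log(1/\delta)}{2T}}+\frac6T .$$

The quantity $V_m(f)$ is the logarithm of the largest factor by which the linearized recursion expands volumes of dimension at most $m$ on the observed sample. For example, suppose that a scalar state expands by $e^\lambda$ at each step. Covering the parameter set at the necessary resolution costs about $d\lambda T$, whereas $V_{2d+1}(f)\le\lambda T+O_\lambda(d)$.

The proof is a change of measure on state trajectories. It uses PAC-Bayesian inequalities for martingales [Catoni, 2007, Seldin et al., 2012], the analysis of a deterministic predictor through a noisy one [Nagarajan and Kolter, 2019], and a Gaussian posterior matched to local curvature [MacKay, 1992]. The principle that volume expansion measures information is classical [Ruelle, 1978, Nair and Evans, 2004], and Tuci et al. [2026] use Lyapunov spectra of the *optimizer* in generalization bounds. The step that we believe to be new is Lemma 1. It bounds the cost of following a nonlinear trajectory with a non-anticipating prior, and it needs no hyperbolicity or ergodicity.

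Section 2 gives the definitions. Section 3 states the upper and lower bounds. Section 4 applies them to structural risk minimization and gives examples. Section 5 shows how to compute the complexity term. The proofs are in Appendices A and B.

## 2 Preliminaries

The learner observes $Z_t=(X_t,Y_t)$ for $t=1,\dots,T$, where $T\ge2$. The observations come from an arbitrary process on a standard Borel space $\mathcal Z=\mathcal X\times\mathcal Y$. We write $\mathbf p_t$ for the conditional law of $Z_t$ given $Z_1,\dots,Z_{t-1}$. As usual, all functions, suprema and covering numbers are assumed measurable. Vector norms $|\cdot|$ are Euclidean and matrix norms $\|\cdot\|$ are operator norms.

A DSSM $f=(h,g)\in\mathcal F=\mathcal H\times\mathcal G$ starts from a fixed $s_0\in\mathbb R^k$. It computes $s_t=g(X_t,s_{t-1})$, predicts $h(X_t,s_t)$, and incurs the loss $L(h,s_t,Z_t)\in[0,1]$. The *one-step loss class* is

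$$\mathcal R_1=\{\ell_f:f\in\mathcal F\},\qquad \ell_f(z,u)=L(h,g(x,u),z),\quad z=(x,y).$$

For a function $\ell$ and a state sequence $\mathbf u=(u_0,\dots,u_T)$, let

$$\widehat{\mathcal L}(\ell,\mathbf u)=\frac1T\sum_{t=1}^T\ell(Z_t,u_{t-1}),\qquad \overline{\mathcal L}(\ell,\mathbf u)=\frac1T\sum_{t=1}^T\int\ell(z,u_{t-1})\,\mathbf p_t(dz).$$

We write $\widehat{\mathcal L}(f)$ and $\overline{\mathcal L}(f)$ when $\ell=\ell_f$ and $\mathbf u$ is the state sequence $\mathbf s$ of $f$. The risk and the state-space discrepancy of Kuznetsov and Mohri [2017] are

$$\mathcal L_{T+1}(f)=\int\ell_f(z,s_T)\,\mathbf p_{T+1}(dz),\qquad \mathrm{disc}(\mathbf s)=\sup_{h\in\mathcal H}\big(\mathcal L_{T+1}(h,g)-\overline{\mathcal L}(h,g)\big).$$

By definition, $\mathcal L_{T+1}(f)-\mathrm{disc}(\mathbf s)\le\overline{\mathcal L}(f)$.

We use three covering numbers, all of one-step classes. The first is the supremum-norm covering number $\mathcal N_\infty$.

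The second is the expected sequential covering number. A process generates a random binary tree $\mathbf z$ of depth $T$ as follows. At each node, draw two independent observations from the conditional law given the history of that node. Label the node with the first. Extend the history by the first observation for one child and by the second for the other.

The number $\mathcal N_1(\alpha,\mathcal R_1,\mathbf z)$ is the least size of a set of real-valued trees such that, for each $\ell\in\mathcal R_1$ and each path, one of these trees has average absolute error at most $\alpha$ against $\ell$ on that path. Call $\mathbf u$ *non-anticipating* if $u_0=s_0$ and each $u_t$ is a fixed function of $X_1,\dots,X_t$. We set

$$\overline{\mathcal N}(\alpha)=\sup_{\mathbf u}\ \mathbb E\big[\mathcal N_1(\alpha,\mathcal R_1,\mathbf z)\big],$$

where $\mathbf u$ is non-anticipating and $\mathbf z$ is generated by the process $(Z_t,u_{t-1})$. All models are evaluated at the same states here, so no recursion is unrolled.

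The third is the *online covering number* $\mathcal N^{\rm on}(\epsilon,\mathcal G)$, an $\ell_2$ version of the global sequential covering number of Wu et al. [2022]. It is the least size of a set $\mathcal A$ of strategies $a=(a_t)_{t\le T}$, with $a_t:(\mathcal X\times\mathbb R^k)^t\to\mathbb R^k$, such that for every $g\in\mathcal G$ and all $w_1,\dots,w_T$ some $a\in\mathcal A$ satisfies

$$\frac1T\sum_{t=1}^T|a_t(w_1,\dots,w_t)-g(w_t)|^2\le\epsilon^2.$$

Clearly $\mathcal N^{\rm on}\le\mathcal N_\infty$.

For $\beta\ge1$, we call $f$ *$\beta$-regular on the sample* if there are matrices $J_t$ such that, for $2\le t\le T$, all $v\in\mathbb R^k$ and all $z\in\mathcal Z$,

$$|g(X_t,s_{t-1}+v)-s_t-J_tv|\le\beta|v|^2,\qquad |\ell_f(z,s_{t-1}+v)-\ell_f(z,s_{t-1})|\le\beta|v|.\tag{2}$$

The $J_t$ are then the Jacobians of $g$ along the observed path. We set $J_1=0$. Let $\beta(f)$ be the least such $\beta$, or $\infty$ if there is none. Condition (2) does not require stability.

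Let $D$ be the $kT\times kT$ matrix defined by $(Dv)_t=v_t-J_tv_{t-1}$, with $v_0=0$. It has determinant one. Its inverse maps perturbations of the updates to first-order perturbations of the states. Let $\varphi_1\ge\varphi_2\ge\cdots$ be the singular values of $D^{-1}$, with $\varphi_i=0$ for $i>kT$. Our complexity measures are

$$K_\eta(f)=\frac12\log\det(D^\top D+\eta^2I)=\frac12\sum_i\log(1+\eta^2\varphi_i^2),\qquad V_m(f)=\sum_{i=1}^m\log\max\{1,\varphi_i\}.$$

Gonzalez et al. [2025] relate the smallest singular value of $D$ to the top Lyapunov exponent in a study of parallel computation. The link between such determinants and Lyapunov exponents goes back to Thouless [1972].

Finally, $\mathrm{kl}(p\|q)$ is the relative entropy between Bernoulli laws, and

$$\mathrm{kl}^{-1}(p,c)=\sup\{q\in[0,1]:q\le p\ \text{ or }\ \mathrm{kl}(p\|q)\le c\}.$$

This function is nondecreasing in both arguments and satisfies the standard estimates

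$$\mathrm{kl}^{-1}(p,c)\le p+\min\big\{\sqrt{c/2},\ \sqrt{2pc}+2c\big\}.\tag{3}$$

## 3 Theory

Our main result applies to arbitrary families $\mathcal H$ and $\mathcal G$.

**Theorem 1.** *Fix $\alpha,\gamma,\eta,\delta\in(0,1]$ and $\beta\ge1$. Let $\epsilon=\gamma^2\eta^2/(32k^2\beta)$ and*

$$C(f)=K_\eta(f)+\log\mathcal N^{\rm on}(\epsilon,\mathcal G)+\gamma T.$$

*For every process, each of the following holds with probability at least $1-\delta$, simultaneously for all $f\in\mathcal F$ that are $\beta$-regular on the sample.*

*(a)*
$$\mathcal L_{T+1}(f)-\mathrm{disc}(\mathbf s)\le\overline{\mathcal L}(f)\le\widehat{\mathcal L}(f)+2\alpha+2\gamma+\sqrt{\frac{2\log\overline{\mathcal N}(\alpha)+4C(f)+4\log(2/\delta)}{T}}.$$

*(b) With $\kappa=\alpha+\gamma+1/T$,*
$$\mathcal L_{T+1}(f)-\mathrm{disc}(\mathbf s)\le\overline{\mathcal L}(f)\le\kappa+\mathrm{kl}^{-1}\!\left(\widehat{\mathcal L}(f)+\kappa,\ \frac{C(f)+\log\mathcal N_\infty(\alpha,\mathcal R_1)+\log(T^2/\delta)}{T}\right).$$

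Part (a) contains (1), up to the confidence term, for any state space and with no regularity. To see this, take $(X_1,\dots,X_t)$ as the input at time $t$, and regard each unrolled DSSM as an observation predictor that ignores a constant state. Then $\beta=1$, $J_t=0$, $\mathcal N^{\rm on}=1$, and $\overline{\mathcal N}(\alpha)$ is the expected covering number of the unrolled class.¹ Letting $\gamma,\eta\to0$ in the bound on $\overline{\mathcal L}(f)$ gives (1), with $2\log(2/\delta)$ in place of $\log(1/\delta)$.

The improvement comes from keeping the state. The whole effect of the recursion is then carried by $K_\eta(f)$, which is observable and depends only on the selected model. For parametric families, the free parameters can be tuned to each model.

**Assumption 1** (Parametric one-step classes). *There are $A\ge1$ and an integer $d\ge1$ such that $\mathcal N_\infty(\epsilon,\mathcal G)$ and $\mathcal N_\infty(\epsilon,\mathcal R_1)$ are at most $(A/\epsilon)^d$ for all $\epsilon\in(0,1]$.*

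Under this assumption, define

$$\Gamma(f)=\min_{i\in\{0,1,2,\dots\}}\big\{K_{e^{-i}}(f)+(2d+1)i\big\}+5d\log\big(5Ak\beta(f)T\big)+\log\frac1\delta,$$

with $\Gamma(f)=\infty$ when $\beta(f)=\infty$.

**Theorem 2.** *Under Assumption 1, with probability at least $1-\delta$, all $f\in\mathcal F$ satisfy*

$$\mathcal L_{T+1}(f)-\mathrm{disc}(\mathbf s)\le\overline{\mathcal L}(f)\le\frac3T+\mathrm{kl}^{-1}\!\left(\widehat{\mathcal L}(f)+\frac3T,\frac{\Gamma(f)}T\right)\le\widehat{\mathcal L}(f)+\sqrt{\frac{\Gamma(f)}{2T}}+\frac6T.$$

*Moreover, whenever $\beta(f)<\infty$,*

$$\Gamma(f)\le V_{2d+1}(f)+7d\log\big(9Ak\beta(f)T\big)+\log(1/\delta).\tag{4}$$

Smoothness enters only through a logarithm. By (3), the rate improves to $O(\Gamma(f)/T)$ when the training error is zero.

We next express the bound through Lyapunov exponents. Split $\{1,\dots,T\}$ into consecutive blocks of length $b$, the last possibly shorter. For $t$ in a block $E$ that starts at $r+1$, let $Q_t=J_t\cdots J_{r+1}$. Define

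$$\Lambda_b(f)=\frac1T\sum_E\frac12\log\det\Big(I+\sum_{t\in E}Q_t^\top Q_t\Big).$$

Suppose that the products in a block grow at exponential rates $\lambda_1,\dots,\lambda_k$ along an orthonormal basis. Hadamard's inequality then bounds the contribution of that block to the sum by $b\sum_j\max\{\lambda_j,0\}+o(b)$. Thus $\Lambda_b$ is a finite-window version of the sum of positive Lyapunov exponents.

**Theorem 3.** *Let $\mathcal G$ and $\mathcal R_1$ be totally bounded in the supremum norm. Suppose that, for some $\beta,B\ge1$, every $f$ is $\beta$-regular with $\|J_t\|\le B$ on every sample. Then, for every process and every $b$, almost surely,*

$$\limsup_{T\to\infty}\ \sup_{f\in\mathcal F}\Big(\mathcal L_{T+1}(f)-\widehat{\mathcal L}(f)-\mathrm{disc}(\mathbf s)-\sqrt{\Lambda_b(f)/2}\Big)\le0.$$

The family may be infinite-dimensional, and its size does not appear in the limit.

We now turn to lower bounds. The first shows that the volume term is needed for every sequence of Jacobians.

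**Theorem 4.** *There is an absolute constant $c_0$ with the following property. Let $k,d,B\ge1$, and let $J_2,\dots,J_T$ be any $k\times k$ matrices of norm at most $B$. There exist a process and a family satisfying Assumption 1 with this $d$ and with $A=c_0kT$ such that, with probability at least $1/2$, some member $f$ has exactly these Jacobians and satisfies*

$$\beta(f)\le c_0B(kT)^2,\qquad \widehat{\mathcal L}(f)=\mathrm{disc}(\mathbf s)=0,\qquad T\,\mathcal L_{T+1}(f)\ge\frac{V_d(f)-\frac d2\log(kT)}{768\,k\log(3kB)}-1.$$

Since $V_{2d+1}\le3V_d$, Theorem 2 gives $T\mathcal L_{T+1}(f)=O(V_d(f)+d\log(kBT))$ for the same $f$, at any fixed confidence level. For bounded $k$ and $B$, the two bounds therefore agree up to a constant factor and an additive $O(d\log T)$. A divisor of order $k\log B$ is unavoidable in Theorem 4: the choice $J_t=BI$ gives $V_k\ge k(T-1)\log B$, while the risk is at most one.

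The second lower bound identifies the leading constant.

**Theorem 5.** *Let $0<p<q<1$ and $\lambda>\mathrm{kl}(p\|q)$. There exist a process with independent observations and a family $\{f_\theta:\theta\in[-2,1]\}$, with a single observation predictor and $k=1$, that satisfies Assumption 1 with $d=1$ and the hypotheses of Theorem 3. All members have $\mathcal L_{T+1}=q$ and $\mathrm{disc}(\mathbf s)=0$ for all $T$, and the following hold.*

*(i) Almost surely, some $\theta\in[0,1]$ satisfies $\widehat{\mathcal L}(f_\theta)\le p$ for all large $T$, with*

$$V_3(f_\theta)\le\lambda T+O(1),\qquad \Lambda_b(f_\theta)\le\lambda+\frac{\log(b+1)}{2b}.$$

*(ii) Every $\theta\in[-2,-1]$ satisfies $V_3(f_\theta)=O(1)$.*

*The implied constants do not depend on $T$.*

Letting $\lambda$ decrease to $\mathrm{kl}(p\|q)$ shows that $\Gamma$ in Theorem 2 cannot be multiplied by any constant smaller than one, for any pair $(p,q)$. Taking $q=1/2$ and $p\to1/2$ shows that the constant in $\sqrt{\Lambda_b/2}$ is optimal.

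Theorem 5 also separates our guarantee from the earlier uniform ones. By (i), any valid complexity term shared by all members of this family is at least $q-p$ for large $T$. This applies to (1) and to its chaining refinements. By (ii), Theorem 2 gives $O(\sqrt{\log T/T})$ on a third of the parameter range, although all members use the same transition maps after the first step.²

---

¹ We read the covering number in (1) with the state at each node computed from the history on which that node is conditioned. This is the version that symmetrization requires.

² Lemma 3 of Kuznetsov and Mohri [2017] bounds the covering number of $\mathcal R$ by a Rademacher complexity that involves only $\mathcal H$. It cannot hold as stated, because that complexity is zero for a single observation predictor, as in Theorem 5. We do not use it.

## 4 Structural Risk Minimization

Theorem 2 supplies a penalty for each model, so state predictors need not be sorted in advance into classes of decreasing stability. Let $\Delta(\mathbf s)$ be any upper bound on $\sup_{h}|\mathcal L_{T+1}(h,g)-\overline{\mathcal L}(h,g)|$. Let $\widetilde f$ minimize

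$$\widehat{\mathcal L}(f)+\Delta(\mathbf s)+\sqrt{\Gamma(f)/(2T)}.\tag{5}$$

**Theorem 6.** *Under Assumption 1, with probability at least $1-2\delta$,*

$$\mathcal L_{T+1}(\widetilde f)\le\inf_{f\in\mathcal F}\Big\{\mathcal L_{T+1}(f)+2\Delta(\mathbf s)+\sqrt{2\Gamma(f)/T}\Big\}+\frac{12}T.$$

Only the expansion of the comparator on the observed path appears in this guarantee. The following examples describe the size of the penalty.

**Trends and periodic signals.** Suppose that all products $J_t\cdots J_r$ have norm at most $T^c$, as happens for rotations and polynomial trends. Then $\varphi_1\le T^{c+1}$ and $V_{2d+1}=O(d\log T)$. Such a model has the parametric rate up to a logarithm, even inside a family with chaotic members.

**Recurrent networks.** Let $g(x,s)=\tanh(W\Pi(s)+W'x+w)$, where $\Pi$ is the projection onto $[-2,2]^k$. The projection does not affect trajectories started in $[-1,1]^k$. Assume bounded inputs and weights, and a loss that is Lipschitz in the state and in the readout weights. Assumption 1 then holds with $d$ equal to the number of weights. Both $A$ and $\beta(f)$ are polynomial in the dimensions and in these bounds. No condition such as $\|W\|\le1$ is needed.

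**Piecewise linear updates.** Suppose that $g(X_t,\cdot)$ is $B$-Lipschitz, and affine within distance $\mu$ of $s_{t-1}$, for each $t$. The first inequality in (2) then holds with constant $2B/\mu$. For networks with clipped linear activations, the observed distance to the nearest kink therefore enters $\Gamma$ only through $d\log(1/\mu)$.

## 5 Algorithmic Solutions

Although $K_\eta$ is defined by a determinant of order $kT$, it can be evaluated in one forward pass with the covariance recursion of Kalman [1960]:

$$\Sigma_1=\eta^2I,\qquad\Sigma_{t+1}=\eta^2I+J_{t+1}\Sigma_t(I+\Sigma_t)^{-1}J_{t+1}^\top,\qquad K_\eta(f)=\frac12\sum_{t=1}^T\log\det(I+\Sigma_t).\tag{6}$$

Lemma 2 verifies this identity. Given the Jacobians, the pass takes $O(Tk^3)$ arithmetic operations. Since $\|\Sigma_t\|\le1+\|J_t\|^2$, the iterates stay bounded even when products of Jacobians grow exponentially. Any trial value of $i$ in the definition of $\Gamma$ gives a valid certificate. We make no claim that (5) can be minimized efficiently.

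## 6 Conclusion

The cost of unrolling a state predictor is bounded by its volume expansion on the observed path, for every process and without stability. For parametric families, this term is needed for every sequence of Jacobians, and its leading constant is optimal.

The gain over (1) requires Euclidean states and the regularity condition (2). The discrepancy term is unchanged. We have not optimized the additive $d\log T$ term, which chaining can improve for uniformly contractive families, or the nonparametric rates that follow from Theorem 1.

## A Proofs

We use the Donsker–Varadhan inequality

$$\mathbb E_\rho[F]\le\mathrm{KL}(\rho\|\pi)+\log\mathbb E_\pi[e^F].$$

We also use the martingale tail bound for classes without states [Kuznetsov and Mohri, 2015, proof of Theorem 1; 2017, Lemma 1]. Applied to the $[0,1]$-valued class $\mathcal R_1$ and the process $(Z_t,u_{t-1})$, it states that, for each fixed non-anticipating $\mathbf u$ and each $x>0$,

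$$\mathbb P\Big(\sup_{\ell\in\mathcal R_1}\big(\overline{\mathcal L}(\ell,\mathbf u)-\widehat{\mathcal L}(\ell,\mathbf u)\big)\ge2\alpha+x\Big)\le\overline{\mathcal N}(\alpha)\,e^{-Tx^2/2}.\tag{7}$$

Only Theorem 1(a) relies on (7). We assume that the covering numbers are finite, since otherwise there is nothing to prove.

**Lemma 1.** *In the setting of Theorem 1, there are a probability space $(\Omega,\pi)$ and non-anticipating sequences $(\mathbf u^\omega)_{\omega\in\Omega}$, chosen before seeing the sample, with the following property. For every sample and every $f$ that is $\beta$-regular on it, some probability measure $\rho$ on $\Omega$ satisfies*

$$\mathrm{KL}(\rho\|\pi)\le C(f),\qquad\mathbb E_\rho|u^\omega_t-s_t|\le\gamma/\beta\quad(0\le t\le T).$$

*Proof.* Let $\mathcal A$ be a minimal online $\epsilon$-cover of $\mathcal G$, and put $\sigma=\gamma\eta^2/(8k^{3/2}\beta)$. Take $\Omega=\mathcal A\times\mathbb R^{kT}$. Under $\pi$, let $a$ be uniform on $\mathcal A$ and let $\xi\sim N(0,\sigma^2I)$ be independent of $a$. For $\omega=(a,\xi)$, define $u_0=s_0$ and

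$$u_t=a_t[\mathbf u]+\xi_t,\qquad a_t[\mathbf u]=a_t\big((X_1,u_0),\dots,(X_t,u_{t-1})\big).$$

For each $\omega$, this sequence is non-anticipating.

Now fix the sample and $f$. For each $a$, the map $\xi\mapsto(u_1,\dots,u_T)$ translates each block by a function of the preceding blocks. It is therefore a bijection, and it preserves Lebesgue measure by Fubini's theorem. We may thus define $\rho$, and compare densities, in the coordinates $(a,\mathbf u)$.

Under $\rho$, put $v_0=0$, draw

$$v=(v_1,\dots,v_T)\sim N\big(0,\ \sigma^2(D^\top D+\eta^2I)^{-1}\big),$$

and set $u_t=s_t+v_t$. Then let $a$ be the first element of $\mathcal A$ that satisfies $\sum_t|a_t[\mathbf u]-g(X_t,u_{t-1})|^2\le T\epsilon^2$.

On the support of $\rho$, its density is the Gaussian density of $v$. The density of $\pi$ is $|\mathcal A|^{-1}$ times the $N(0,\sigma^2I)$ density at $\xi=(u_t-a_t[\mathbf u])_t$. Taking the expected logarithm of the ratio gives

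$$\mathrm{KL}(\rho\|\pi)=\log|\mathcal A|+K_\eta(f)-\frac{kT}2+\frac{\mathbb E_\rho|\xi|^2}{2\sigma^2}.\tag{8}$$

The covariance of $v$ is at most $(\sigma/\eta)^2I$. Hence

$$\mathbb E_\rho|v_t|\le\sqrt k\,\sigma/\eta\le\gamma/\beta,\qquad\mathbb E_\rho|v_t|^4\le3k^2\sigma^4/\eta^4.$$

The first inequality is the second claim of the lemma. We also have

$$\mathbb E_\rho|Dv|^2=\sigma^2\,\mathrm{tr}\big(D^\top D(D^\top D+\eta^2I)^{-1}\big)\le\sigma^2kT.$$

Decompose the noise as

$$\xi_t=(Dv)_t+\big(s_t+J_tv_{t-1}-g(X_t,u_{t-1})\big)+\big(g(X_t,u_{t-1})-a_t[\mathbf u]\big).$$

The middle term vanishes for $t=1$. For $t\ge2$, its norm is at most $\beta|v_{t-1}|^2$ by (2). The triangle inequality in $L^2(\rho)$ and the choices of $\sigma$ and $\epsilon$ give

$$\left(\frac{\mathbb E_\rho|\xi|^2}{\sigma^2T}\right)^{1/2}\le\sqrt k+\frac{2k\beta\sigma}{\eta^2}+\frac\epsilon\sigma=\sqrt k+\frac{\gamma}{2\sqrt k}.$$

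Thus $\mathbb E_\rho|\xi|^2\le\sigma^2T(k+2\gamma)$. Substituting in (8) proves the first claim. $\square$

By (2), the measure $\rho$ of Lemma 1 satisfies

$$\big|\mathbb E_\rho\widehat{\mathcal L}(\ell_f,\mathbf u^\omega)-\widehat{\mathcal L}(f)\big|\le\gamma,\qquad\big|\mathbb E_\rho\overline{\mathcal L}(\ell_f,\mathbf u^\omega)-\overline{\mathcal L}(f)\big|\le\gamma.\tag{9}$$

**Proof of Theorem 1(a).** Write $x_+=\max\{x,0\}$ and define

$$R_\omega=\Big(\sup_{\ell\in\mathcal R_1}\big(\overline{\mathcal L}(\ell,\mathbf u^\omega)-\widehat{\mathcal L}(\ell,\mathbf u^\omega)\big)-2\alpha\Big)_+,\qquad F_\omega=\Big(\frac{TR_\omega^2}2-\log\overline{\mathcal N}(\alpha)\Big)_+.$$

By (7), $\mathbb P(F_\omega\ge x)\le e^{-x}$ for all $x>0$. Therefore $\mathbb E[e^{F_\omega/2}]\le2$ for each $\omega$. By Fubini's theorem and Markov's inequality, $\mathbb E_\pi[e^{F_\omega/2}]\le2/\delta$ with probability at least $1-\delta$. This event does not depend on $f$.

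On this event, take any $\beta$-regular $f$ and the corresponding $\rho$. The Donsker–Varadhan inequality gives $\mathbb E_\rho F_\omega\le2C(f)+2\log(2/\delta)$. Jensen's inequality then yields

$$(\mathbb E_\rho R_\omega)^2\le\frac2T\Big(\log\overline{\mathcal N}(\alpha)+2C(f)+2\log\frac2\delta\Big).$$

By (9), $\overline{\mathcal L}(f)-\widehat{\mathcal L}(f)\le2\alpha+2\gamma+\mathbb E_\rho R_\omega$. $\square$

**Proof of Theorem 1(b).** Let $\mathcal C$ be a minimal supremum-norm $\alpha$-cover of $\mathcal R_1$, with values clipped to $[0,1]$. For $\lambda>0$, the function

$$\psi_\lambda(q)=-\log(1-q+qe^{-\lambda})$$

is convex and increasing on $[0,1]$.

Fix $\ell\in\mathcal C$ and $\omega$, and let $q_t=\int\ell(z,u^\omega_{t-1})\,\mathbf p_t(dz)$. By convexity of the exponential, the conditional expectation of $e^{-\lambda\ell(Z_t,u^\omega_{t-1})}$ given the past is at most $e^{-\psi_\lambda(q_t)}$. Iterating over $t$ and using the convexity of $\psi_\lambda$, we obtain

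$$\mathbb E\exp\Big(T\big[\psi_\lambda(\overline{\mathcal L}(\ell,\mathbf u^\omega))-\lambda\widehat{\mathcal L}(\ell,\mathbf u^\omega)\big]\Big)\le1.\tag{10}$$

For each pair $p'<q'$ in $\{1/T,\dots,(T-1)/T\}$, consider

$$\lambda=\log\frac{q'(1-p')}{p'(1-q')}.$$

A direct computation gives $\psi_\lambda(q')-\lambda p'=\mathrm{kl}(p'\|q')$. There are fewer than $T^2$ such values of $\lambda$. By Markov's inequality and a union bound, with probability at least $1-\delta$, the $\pi$-average of the exponential in (10) is at most $|\mathcal C|T^2/\delta$ for all these $\lambda$ and all $\ell\in\mathcal C$.

On this event, take a $\beta$-regular $f$, the corresponding $\rho$, and $\ell\in\mathcal C$ within $\alpha$ of $\ell_f$. Put

$$p=\mathbb E_\rho\widehat{\mathcal L}(\ell,\mathbf u^\omega),\qquad q=\mathbb E_\rho\overline{\mathcal L}(\ell,\mathbf u^\omega),\qquad c=\frac{C(f)+\log(|\mathcal C|T^2/\delta)}T.$$

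The Donsker–Varadhan and Jensen inequalities give $\psi_\lambda(q)-\lambda p\le c$ for all the chosen $\lambda$.

Let $p'$ be the smallest multiple of $1/T$ strictly above $p$, and let $q'$ be the largest one strictly below $q$. If $p'<q'$, both lie in the grid, and monotonicity gives $\mathrm{kl}(p'\|q')\le c$. Hence $q'\le\mathrm{kl}^{-1}(p',c)$, an inequality that also holds when $q'\le p'$. By (9), $p'\le\widehat{\mathcal L}(f)+\kappa$ and $\overline{\mathcal L}(f)\le q'+\kappa$. The result follows. $\square$

**Proof of Theorem 2.** For all integers $i,j\ge0$, apply Theorem 1(b) with $\alpha=\gamma=1/T$, $\eta=e^{-i}$, $\beta=e^j$, and failure probability $\delta e^{-i-j}/3$. These probabilities sum to less than $\delta$. The numerator in Theorem 1(b) is at most

$$K_{e^{-i}}(f)+(2d+1)i+(d+1)j+d\log(32A^2k^2T^3)+1+\log(3T^2/\delta).$$

Take $j=\lceil\log\beta(f)\rceil$. The terms after $(2d+1)i$ then sum to at most

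$$d\log\big(96e^3A^2k^2\beta(f)^2T^5\big)+\log\frac1\delta\le5d\log\big(5Ak\beta(f)T\big)+\log\frac1\delta.$$

Minimizing over $i$ and using (3) proves the first statement.

For (4), let $m=2d+1$, $\mu=\max\{1,\varphi_m\}$, $i=\lceil\log(\mu\sqrt{kT})\rceil$ and $\eta=e^{-i}$. The indices $l>m$ contribute at most $kT\eta^2\mu^2/2\le1/2$ to $K_\eta(f)$. For $l\le m$, we have $\mu\le\max\{1,\varphi_l\}$, and so $\eta^{-2}+\varphi_l^2\le9kT\max\{1,\varphi_l\}^2$. Therefore

$$K_\eta(f)+mi\le\frac12+\frac12\sum_{l\le m}\log(\eta^{-2}+\varphi_l^2)\le V_m(f)+2d\log(9kT).$$

This proves (4). $\square$

**Lemma 2.** *Identity (6) holds. Moreover, if $\|J_t\|\le B$ for all $t$, where $B\ge1$, then*

$$K_\eta(f)\le T\Lambda_b(f)+\tfrac12kT\eta^2b^2B^{2b}.$$

*Proof.* Treat the $J_t$ as fixed. Let $\zeta,\zeta'$ be independent standard Gaussian vectors in $\mathbb R^{kT}$, and define

$$w_0=0,\qquad w_t=J_tw_{t-1}+\eta\zeta_t,\qquad y_t=w_t+\zeta_t'.$$

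Then $y=\eta D^{-1}\zeta+\zeta'$, so $K_\eta(f)=\frac12\log\det\mathrm{Cov}(y)$.

Let $\Sigma_t$ be the conditional covariance of $w_t$ given $y_1,\dots,y_{t-1}$. The conditional covariance of $y_t$ is $I+\Sigma_t$. Conditioning also on $y_t$ changes the covariance of $w_t$ to $\Sigma_t(I+\Sigma_t)^{-1}$. This gives the recursion in (6). Taking successive Schur complements gives $\det\mathrm{Cov}(y)=\prod_t\det(I+\Sigma_t)$.

For the inequality, replace $y_t$ by $y_t-Q_ty_r$ on each block $E$ that starts at $r+1>1$. Leave the first block unchanged; there $Q_t=0$. This transformation is triangular with unit diagonal, so it preserves the determinant of the covariance.

Let $O_E$ be the vertical stack of the matrices $(Q_t)_{t\in E}$, and let $G_E$ be the diagonal block of $D^{-1}$ indexed by $E$. On $E$, the transformed vector is $\eta G_E\zeta_E+\zeta'_E-O_E\zeta'_r$, where the last term is absent for the first block. Summing over block diagonals gives $\|G_E\|\le\sum_{j<b}B^j\le bB^b$. The covariance on $E$ is therefore

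$$I+\eta^2G_EG_E^\top+O_EO_E^\top\preceq(1+\eta^2b^2B^{2b})(I+O_EO_E^\top).$$

The determinant of a positive definite matrix is at most the product of the determinants of its diagonal blocks. The claim follows from $\det(I+O_EO_E^\top)=\det(I+\sum_{t\in E}Q_t^\top Q_t)$ and $\log(1+x)\le x$. $\square$

**Proof of Theorem 3.** Fix $\alpha\in(0,1]$. For each $T$, apply Theorem 1(b) with $\gamma=\eta=\alpha$ and $\delta=T^{-2}$. The covering numbers are bounded independently of $T$. By the Borel–Cantelli lemma, (3) and Lemma 2, almost surely, for all large $T$ and all $f$,

$$\overline{\mathcal L}(f)-\widehat{\mathcal L}(f)\le\sqrt{\Lambda_b(f)/2}+4\alpha+\sqrt{\alpha+k\alpha^2b^2B^{2b}}+o(1).$$

The $o(1)$ term does not depend on $f$. Let $\alpha\to0$ along a sequence. $\square$

**Proof of Theorem 6.** The losses $L$ and $1-L$ have the same covering numbers and regularity constants. Apply Theorem 2 to both. With probability at least $1-2\delta$, every $f$ satisfies

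$$|\mathcal L_{T+1}(f)-\widehat{\mathcal L}(f)|\le\Delta(\mathbf s)+\sqrt{\Gamma(f)/(2T)}+6/T.$$

Use this inequality for $\widetilde f$, then the minimality of $\widetilde f$ in (5), and then the same inequality for $f$. $\square$

## B Lower Bounds on the Complexity of DSSMs

Both constructions use an expanding recursion to read successive digits of a parameter. This device is familiar from lower bounds on the VC dimension of recurrent networks [Koiran and Sontag, 1998]. The first also uses dithered quantization, and the second uses Shannon's random coding argument.

**Proof of Theorem 4.** Form $D$, $\varphi_i$ and $V_d$ from the given matrices, with $J_1=0$. Let $d'$ be the number of indices $i\le d$ with $\varphi_i\ge1$. Since $\det D=1$, we have $d'\ge1$. Let the columns of $U$ be the top $d'$ right singular vectors of $D^{-1}$.

Draw $\theta^*$ uniformly from the unit ball of $\mathbb R^{d'}$. Independently, draw offsets $o_1,\dots,o_T$ that are independent and uniform on $[0,1)^k$. With floors taken coordinatewise, define

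$$s_t=J_t(s_{t-1}-\lfloor s_{t-1}\rfloor)+(U\theta^*)_t+o_t,\qquad Y_t=\lfloor s_t\rfloor.\tag{11}$$

Let $\mathcal B_t$ be the $\sigma$-algebra generated by $(o_j,Y_j)_{j\le t}$. Let $P_t$ be the conditional law of $Y_t$ given $\mathcal B_{t-1}$ and $o_t$. Conditioning also on later offsets does not change $P_t$. Put

$$I_t=-\log P_t(Y_t),\qquad r_t=1-P_t(Y_t),\qquad V'=V_d-\tfrac d2\log(kT),\qquad C_0=192\,k\log(3kB).$$

*Step 1: $\sum_tI_t\ge V'$ almost surely.* Fix the offsets. Suppose that two parameters $\theta,\theta'$ produce the same labels. Their state sequences then differ by $D^{-1}U(\theta-\theta')$, and each coordinate of this difference is less than one in absolute value. Hence

$$\sum_{i\le d'}\varphi_i^2(\theta_i-\theta_i')^2\le kT.$$

The parameters that produce a given label sequence thus lie in an ellipsoid. Its volume relative to the unit ball is $\prod_{i\le d'}(\sqrt{kT}/\varphi_i)\le e^{-V'}$. It follows that $\prod_tP_t(Y_t)\le e^{-V'}$.

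*Step 2: $\mathbb E[I_t\mid\mathcal B_{t-1}]\le C_0\,\mathbb E[r_t\mid\mathcal B_{t-1}]$.* Condition on $\mathcal B_{t-1}$. Then $\theta^*$ is uniform on the intersection of the ball with finitely many half-spaces. On this convex set, $y=s_t-o_t$ is an affine function of $\theta^*$. Each coordinate $y_j$ is therefore constant or has a log-concave density. Moreover, $y$ is independent of $o_t$.

Let $\sigma$ be the largest standard deviation of a coordinate of $y$. Since $|y|\le B\sqrt k+1$, we have $\sigma\le2kB$. If $\sigma=0$, both sides of the claim vanish, so assume $\sigma>0$.

By Jensen's inequality, the entropy of $\lfloor y_j+o\rfloor$, averaged over $o$ uniform on $[0,1)$, is at most

$$4\log\int_0^1\sum_{n\in\mathbb Z}\mathbb P(\lfloor y_j+o\rfloor=n)^{3/4}\,do=4\log\int_{\mathbb R}\mathbb P(x\le y_j<x+1)^{3/4}\,dx.$$

Bound the last integrand by one when $[x,x+1]$ contains the mean of $y_j$, and by Chebyshev's inequality elsewhere. The integral is then at most

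$$1+2\int_0^\infty\min\{1,(\sigma/x)^{3/2}\}\,dx=1+6\sigma.$$

Subadditivity of entropy gives $\mathbb E[I_t\mid\mathcal B_{t-1}]\le4k\log(1+6\sigma)$.

Now let $y'$ be an independent copy of $y$, and let $j$ be a coordinate with standard deviation $\sigma$. A log-concave density on $\mathbb R$ with standard deviation $\sigma$ is bounded by $1/\sigma$ [Lovász and Vempala, 2007, Lemma 5.5]. Thus $\mathbb P(|y_j-y_j'|\le\sigma/4)\le1/2$, and

$$\mathbb E[r_t\mid\mathcal B_{t-1}]=\mathbb P\big(\lfloor y+o_t\rfloor\ne\lfloor y'+o_t\rfloor\big)\ge\mathbb E\min\{1,|y_j-y_j'|\}\ge\tfrac12\min\{1,\sigma/4\}.$$

The ratio of the two bounds is at most $192k$ when $\sigma\le4$, and at most $8k\log(13kB)$ otherwise. Both quantities are at most $C_0$.

*Step 3: with probability at least $3/4$, $\sum_tr_t\ge G$, where $G=V'/(4C_0)-1$.* We may assume $G\ge0$. Let $\tau$ be the first time at which $\sum_{t\le\tau}r_t>G$, with $\tau=T$ if there is no such time. Since $\{\tau\ge t\}\in\mathcal B_{t-1}$, Step 2 gives

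$$\mathbb E\sum_{t\le\tau}I_t\le C_0\,\mathbb E\sum_{t\le\tau}r_t\le C_0(G+1)=V'/4.$$

On the event $\sum_{t\le T}r_t\le G$, we have $\tau=T$, and so $\sum_{t\le\tau}I_t\ge V'$ by Step 1. By Markov's inequality, this event has probability at most $1/4$.

*Step 4: realization by smooth DSSMs.* Let $\nu=1/(8kT)$. The fractional part of each $s_t$ is uniform. With probability at least $1-2kT\nu=3/4$, every coordinate of $s_1,\dots,s_T$ is therefore at distance at least $\nu$ from $\mathbb Z$. By averaging, we can fix the offsets so that this event and the event of Step 3 hold together with probability at least $1/2$ over $\theta^*$.

Define the process by $X_t=t$ and (11) for $t\le T$. Given the past, let $Y_{T+1}$ be a fixed unit vector with probability $\frac1T\sum_tr_t$, and zero otherwise. Set $X_{T+1}=T+1$.

Let $c:\mathbb R\to\mathbb R$ be smooth and equal to the floor function at distance at least $\nu/2$ from $\mathbb Z$, with $|c'|=O(1/\nu)$ and $|c''|=O(1/\nu^2)$. Apply it coordinatewise. For $\theta$ in the unit ball and $t\le T$, set

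$$g_\theta(t,s)=J_t(s-c(s))+(U\theta)_t+o_t,\qquad h(t,s)=c(s).$$

Set both maps to zero at time $T+1$. Use the loss $L(h,s,z)=\min\{1,|h(x,s)-y|\}$.

In the supremum norm, $g_\theta$ is $1$-Lipschitz in $\theta$ and $\ell_{(h,g_\theta)}$ is $O(1/\nu)$-Lipschitz in $\theta$. Assumption 1 thus holds with $A=O(kT)$. The bounds on $c'$ and $c''$ give (2) with $\beta=O(B/\nu^2)$.

On the two events above, the model $f=(h,g_{\theta^*})$ has the states (11) and the Jacobians $J_t$, and it predicts $Y_t$ for all $t\le T$. Hence $\widehat{\mathcal L}(f)=0$. Its conditional loss at time $t$ is $1-P_t(Y_t)=r_t$, so

$$\overline{\mathcal L}(f)=\frac1T\sum_tr_t=\mathcal L_{T+1}(f).$$

Since $\mathcal H=\{h\}$, the discrepancy is zero. Step 3 gives $T\mathcal L_{T+1}(f)\ge G$. $\square$

**Proof of Theorem 5.** Choose $p'\in(0,p)$ with $\mathrm{kl}(p'\|q)<\lambda$. For an integer $m$, put $R=e^{\lambda m}$ and $n=\lfloor R/2\rfloor$. By Stirling's formula, a binomial variable with parameters $(m,q)$ is at most $p'm$ with probability $e^{-m\,\mathrm{kl}(p'\|q)+o(m)}$. The minimum of $n$ independent copies is therefore at most $p'm$ with probability tending to one. Fix $m$ so large that the expectation of this minimum is less than $pm$.

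Write $t=(j-1)m+r$ with $1\le r\le m$. The input $X_t$ records $r$ and whether $t=1$. The labels $Y_t\in\{0,1\}^n$ are independent and have independent Bernoulli$(q)$ coordinates, indexed by $0,\dots,n-1$. Predictions lie in the probability simplex, and the loss is $\langle h(x,s),y\rangle$. Every conditional loss equals $q$, so $\mathcal L_{T+1}=q$ and $\mathrm{disc}(\mathbf s)=0$.

Let $S_i=[2i/R,(2i+1)/R]$ for $0\le i<n$. These intervals are disjoint. Choose a smooth function $F$, with bounded first and second derivatives, such that $F(s)=s-2i/R$ on $S_i$ and $F(s)=-1$ for $s\le-1$. Choose a Lipschitz map $\chi$ from $\mathbb R$ to the simplex that equals the $i$th vertex on $S_i$. Define

$$g_\theta(X_t,s)=\begin{cases}e^{\lambda(1-m)}\theta,&t=1,\\ e^\lambda F(s),&r=1,\ t>1,\\ e^\lambda s,&r>1,\end{cases}\qquad h(X_t,s)=\chi\big(e^{\lambda(m-r)}s\big).$$

The maps $g_\theta$ have bounded first and second derivatives in $s$ and are Lipschitz in $\theta$. The one-step losses are Lipschitz in $s$ and in $\theta$. All these constants are independent of $T$. Assumption 1 and the hypotheses of Theorem 3 follow.

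For (i), let $i_j$ be a coordinate with the smallest total label over the $j$th run of $m$ steps. Put

$$\theta_j=\sum_{l\ge j}2i_lR^{j-l-1}.$$

Then $0\le\theta_j\le2(n-1)/(R-1)<1$ and $\theta_j=(2i_j+\theta_{j+1})/R\in S_{i_j}$. For $\theta=\theta_1$, induction gives $s_t=e^{\lambda(r-m)}\theta_j$. Thus $f_\theta$ selects coordinate $i_j$ throughout the $j$th run, and $J_t=e^\lambda$ for all $t\ge2$. By the strong law of large numbers, $\widehat{\mathcal L}(f_\theta)$ converges almost surely to a limit below $p$.

For these Jacobians,

$$\varphi_1\le\sum_{l<T}e^{\lambda l}\le\frac{e^{\lambda T}}{e^\lambda-1}.$$

On the hyperplane $v_T=0$, we have $|Dv|\ge(e^\lambda-1)|v|$. The min–max principle gives $\varphi_l\le1/(e^\lambda-1)$ for all $l\ge2$. Hence $V_3\le\lambda T+O(1)$.

In $T\Lambda_b$, the first block contributes zero. There are at most $T/b$ other blocks, and each such block $E$ contributes at most $\lambda|E|+\frac12\log(b+1)$. This gives the stated bound on $\Lambda_b$.

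For (ii), let $\theta\le-1$. By induction, $s_{jm}\le-1$ for every $j\ge1$, so $J_{jm+1}=0$. The matrix $D^{-1}$ is then block diagonal, with blocks of norm at most $me^{\lambda m}$. Hence $V_3=O(1)$. $\square$
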